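# LLM Benchmarking with Flawed Items and Irregular Models: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Xu, Feng and Chen (2026) derived rates for estimating the traits of $N$ Large Language Models (LLMs) from $J$ items in a multi-domain Item Response Theory (IRT) model, and asked for methods that withstand anomalous items. We determine how far their guarantees extend when a fraction $\epsilon$ of the items is flawed and $k$ unidentified LLMs respond arbitrarily. We assume bounded parameters, discriminating domains, and small $\epsilon$ and $k/N$. Error is measured on the regular LLMs, up to location and scale. We construct a leaderboard on which every estimator incurs error of order at least $\epsilon k^{1/4}/\sqrt N$, however many items it has. An exhaustive-search estimator shows that, for $J\lesssim N$, the minimax rate is the uncontaminated rate plus exactly this term. Two defects that are separately harmless can therefore raise the error from $N^{-1/2}$ to $N^{-1/4}$. We also show that irregular LLMs obstruct adaptation to unknown cross-domain heterogeneity, even without flawed items. For a domain with $J_t\ge\log(J/J_t)$ items, $J\lesssim N$ and $k\ge2$, the price is a factor of exact order $\{1+(k/N)\log(J/J_t)\}^{1/2}$.

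**Keywords:** item response theory, multi-task learning, robust estimation, minimax lower bound, adaptation

## 1 Introduction

An open leaderboard controls neither the quality of every item nor the origin of every submission. Some items are defective, and some LLMs are merges of other entries or have seen the test. A scoring method should nevertheless measure the remaining LLMs accurately.

Xie et al. (2026) proposed a multi-domain IRT model for such leaderboards. Their estimator recovers the trait of a domain with $J_t$ items at the rate
$$
\Big[\frac1{\sqrt{N\wedge J}}+h\Big]\wedge\frac1{\sqrt{N\wedge J_t}},\tag{1}
$$
where $h$ measures cross-domain heterogeneity and $\wedge$ denotes the minimum. The estimator does not need to know $h$, and it is minimax optimal when $N\asymp J$ and the domains have comparable sizes. These results require every item and every LLM to obey the model. Robustness to anomalous items is the first open direction that the authors list.

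We identify two limits on any robust version of (1), for bounded parameters and small contamination fractions. First, flawed items and irregular LLMs interact. Together they add an unavoidable error of order $\epsilon k^{1/4}/\sqrt N$, even though the irregular LLMs are excluded from the loss. Second, irregular LLMs alone can make adaptation to $h$ costly. An upper bound shows that the first limit is sharp when $J\lesssim N$, and that the second is sharp when also $\log(J/J_t)\le J_t$.

The work draws on three lines of research.

1. **Robust Mean Estimation.** Contaminating a fraction $\epsilon$ of Gaussian observations costs $\epsilon$ in Euclidean norm, whatever the dimension (Huber, 1964; Chen et al., 2018). For discrete distributions observed in batches of size $b$, the corresponding cost is $\epsilon/\sqrt b$ (Qiao and Valiant, 2018). If each of $N$ coordinates can be corrupted on its own set of observations, the cost is at least of order $\epsilon\sqrt N$ (Liu et al., 2021). Our model has arbitrary observations and arbitrary coordinates, with loss on the clean coordinates only. Our construction couples many copies of Huber's two-point mixture.

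2. **Robust Multi-task Learning and Crowdsourcing.** Duan and Wang (2023), Tian et al. (2025) and Tian et al. (2026) study heterogeneous tasks with some contaminated tasks. These correspond to flawed domains with no irregular LLMs. Ma and Olshevsky (2020) study recovery of a rank-one matrix with corrupted rows and columns. We know of no earlier minimax rate that exhibits the interaction found here. Our adaptation bound uses the constrained-risk reasoning of Lepski (1990) and Brown and Low (1996).

3. **Geometry of Incomplete Data.** The closest mathematical precedent is the work of Gao et al. (2008). They represent vectors with missing entries as axis-parallel flats and obtain a Jung-type inequality with a fourth-root factor. We show that this geometric obstruction arises from a single distribution of response data. We also prove a version of the inequality that accommodates sampling noise and unequal accuracies.

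Section 2 states the research questions. Section 3 gives the model and the estimator, and Section 4 states the results. Section 5 presents the main construction, and Section 6 discusses limitations. The remaining proofs are in the Supplementary Materials.

## 2 Leaderboard Data and Research Questions

The MMLU data analyzed by Xie et al. (2026) have $N=4{,}272$ LLMs and $J=13{,}232$ items in 56 domains. Three of their findings motivate our model.

First, 19.6% of the items have an estimated discrimination of zero, and on average these items correlate negatively with the general trait. Second, a few domains are exceptional. The estimated sine discrepancy has median 0.106 but maximum 0.749, and it is the maximum that enters (1). Third, about 98% of the LLMs are community variants, including merged models, and the leading family of models has been publicly questioned.

Two questions follow. How accurately can the regular LLMs be scored when we know neither which LLMs are regular nor which items or domains are sound? Can a method with this protection still decide automatically how much to borrow across domains?

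## 3 Proposed Method

### 3.1 A Contaminated Multi-domain IRT Model

**Regular responses.** There are $T$ domains, and item $j\in[J]$ belongs to domain $t(j)$. An unknown fixed set $S\subseteq[N]$, with $|S|\ge N-k$, contains the *regular* LLMs. Their clean responses are independent and follow the two-parameter logistic model
$$
y^*_{ij}\sim\text{Bernoulli}(p_{ij}),\qquad p_{ij}=\sigma(a_j\theta_{i,t(j)}+d_j),\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{2}
$$
Write $\theta_t\in\mathbb R^S$ for the trait of domain $t$, and $\theta_0\in\mathbb R^S$ for the general trait. Each has mean zero and mean square one over $S$. As in Xie et al. (2026), we require
$$
\max_{0\le t\le T}\|\theta_t\|_\infty\le C,\quad 0\le a_j\le C,\quad |d_j|\le C,\quad
\sum_{j:t(j)=t}a_j^2\ge cJ_t,\quad \theta_0^\top\theta_t\ge0\quad(t\in[T]).\tag{3}
$$
The heterogeneity is $\max_{t\in[T]}\sin(\theta_0,\theta_t)$, where $\sin$ denotes the sine of the angle between two vectors.

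Xie et al. define the general trait as the minimizer of $\sum_t\sin(\theta,\theta_t)$. Our upper bound allows any center $\theta_0$ satisfying (3). Our lower-bound examples also satisfy their definition whenever $T\ge3$.

**Flawed items.** The items are partitioned into known blocks $B_1,\dots,B_n$, each inside one domain and of size comparable to $b$. Singleton blocks describe flawed items. Blocks equal to domains describe exceptional domains.

Let $\mathcal B_t$ index the blocks of domain $t$. Set $\mathcal B_0=[n]$, $J_0=J$ and $n_t=|\mathcal B_t|$. We observe $Y\in\{0,1\}^{N\times J}$ with
$$
y_{ij}=y^*_{ij}\qquad\text{whenever } i\in S,\ j\in B_s,\ s\in K,
$$
where $K$ is an unknown set of sound blocks. The set $K$ and all other entries of $Y$ may depend arbitrarily on the clean responses. When the target is $\theta_t$, with $t\in\{0,\dots,T\}$, we require
$$
|\mathcal B_u\setminus K|\le\epsilon n_u\qquad\text{for }u\in\{0,t\}.\tag{4}
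$$
A domain that is always flawed can be assigned the trait $\theta_0$, so it does not contribute to the heterogeneity.

Let $\mathcal P_t(h,\epsilon,k)$ be the class of all such data-generating mechanisms with heterogeneity at most $h\in[0,1]$.

**Evaluation criterion.** An estimator must score all $N$ LLMs. Because the normalization refers to the unknown set $S$, we evaluate $x\in\mathbb R^N$ up to location and scale:
$$
\operatorname{err}(x,\theta)=\min_{\alpha\ge0,\ \beta\in\mathbb R}\frac{\|\alpha x_S+\beta\mathbf 1-\theta\|}{\sqrt{|S|}}\le1 .
$$
If $x_S$ is standardized, this is within a factor of two of $\|x_S-\theta\|/\sqrt{|S|}$, the loss used in (1). The risk is
$$
\mathcal R_t(\widehat\theta;h,\epsilon,k)=\sup_{\mathcal P_t(h,\epsilon,k)}\big\{E\operatorname{err}^2(\widehat\theta,\theta_t)\big\}^{1/2}.
$$

### 3.2 Proposed Estimator

The estimator collects all plausible explanations of the data and returns scores that are accurate under each of them.

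Fix the target $t$. A *configuration* $\omega=(S,K,\theta_0,\dots,\theta_T,a,d)$ is any tuple satisfying the constraints of Section 3.1. Denote its heterogeneity by $h_\omega$, and define its block residuals by
$$
\xi_s=b^{-1/2}\sum_{j\in B_s}(y_{ij}-p_{ij})_{i\in S}.
$$
Let $\kappa(m)=m\log(eN/m)$, with $\kappa(0)=0$, and let $\psi(x)=L\tanh(x/L)$. Write $\bar\psi_s(v)$ for the expectation of $\psi(v^\top\xi_s)$ when block $s$ follows (2) with the parameters of $\omega$.

Call $\omega$ *feasible* if the following conditions hold for $u\in\{0,t\}$, every nonempty $A\subseteq S$, and every unit vector $v$ supported on $A$.

- **(F1)** The matrix $(y_{ij}-p_{ij})$, restricted to $S$ and the items of $K\cap\mathcal B_u$, has spectral norm at most $C_1(\sqrt N+\sqrt{J_u})$.
- **(F2)** $\sum_{s\in K\cap\mathcal B_u}(v^\top\xi_s)^2\le C_1^2\{n_u+\kappa(|A|)\}$.
- **(F3)** $\big|\sum_{s\in K\cap\mathcal B_u}\{\psi(v^\top\xi_s)-\bar\psi_s(v)\}\big|\le C_1L\{\sqrt{n_u\kappa(|A|)}+\epsilon n_u\}$.

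The constants $C_1\ge2$ and $L\ge1$ are chosen sufficiently large, in that order. Define
$$
\zeta=\frac{\epsilon k^{1/4}}{\sqrt{Nb}},\qquad
\varphi_0(h)=\frac1{\sqrt{N\wedge J}}+h,\qquad
\varphi_t(h)=\varphi_0(h)\wedge\sqrt{\frac1{N\wedge J_t}+\frac{k\log(J/J_t)}{NJ_t}}\quad(t\ge1).
$$
The estimator $\widehat\theta_t$ is any $x\in\mathbb R^N$ at which
$$
\sup_{\omega\text{ feasible}}\ \frac{\operatorname{err}(x,\theta_t^\omega)}{\varphi_t(h_\omega)+\zeta}\tag{5}
$$
is within one of its infimum. If no configuration is feasible, set $\widehat\theta_t=0$.

The estimator uses $\epsilon$ and $k$, but not $h$. Its purpose is to show that the lower bounds are sharp, and we do not claim that it can be computed efficiently.

## 4 Theoretical Properties

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the constants in Assumption 1.

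**Assumption 1.** The constants in (3) satisfy $C\ge2$ and $0<c\le1$. There is a constant $C_p\ge1$ such that $1\le b\le|B_s|\le C_pb$ for every block.

**Assumption 2.** We have $0\le\epsilon\le c_0$ and $1\le k\le c_0N$, where $c_0\le1/4$ is a sufficiently small positive constant depending on $(C,c,C_p)$.

For singleton blocks, Assumption 1 places no balance condition on the domain sizes.

**Theorem 1.** *Under Assumptions 1 and 2, every estimator $\widehat\theta$ satisfies*
$$
\mathcal R_t(\widehat\theta;0,\epsilon,k)\ \ge\ \frac{\epsilon k^{1/4}}{16\sqrt{C_pNb}},\qquad t=0,\dots,T.\tag{6}
$$
*Moreover, $\mathcal R_0(\widehat\theta;h,\epsilon,k)\gtrsim J^{-1/2}+\zeta$, and for $t\ge1$,*
$$
\mathcal R_t(\widehat\theta;h,\epsilon,k)\gtrsim\big[J^{-1/2}+h\big]\wedge J_t^{-1/2}+\zeta .
$$

The bound (6) does not involve $J$, so adding items of the same quality cannot remove it.

**Theorem 2.** *Under Assumptions 1 and 2, fix $t\in\{0,\dots,T\}$. For every $h$ and every member of $\mathcal P_t(h,\epsilon,k)$, the estimator defined by (5) satisfies*
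$$
\operatorname{err}(\widehat\theta_t,\theta_t)\lesssim\varphi_t(h)+\zeta
$$
*with probability at least $1-1/N$. The same bound holds for its risk.*

**Corollary 1.** *Suppose in addition that $J\lesssim N$ or $\epsilon^2\sqrt k\gtrsim b$. Then, for $t\ge1$,*
$$
\inf_{\widehat\theta}\mathcal R_t(\widehat\theta;h,\epsilon,k)\ \asymp\ \Big[\frac1{\sqrt J}+h\Big]\wedge\frac1{\sqrt{J_t}}\ +\ \frac{\epsilon k^{1/4}}{\sqrt{Nb}} .
$$
*If also $h\lesssim J^{-1/2}+\zeta$, the minimax risk for the general trait has order $J^{-1/2}+\zeta$.*

For example, take $J\asymp N$, $h=0$ and singleton blocks. The minimax risks have the following orders.

| | $k=1$ | $k=\lfloor c_0N\rfloor$ |
|---|---|---|
| $\epsilon=0$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $\epsilon=c_0$ | $N^{-1/2}$ | $N^{-1/4}$ |

In this regime, the rate (1) survives contamination if and only if $\epsilon^4k$ stays bounded.

The infimum in Corollary 1 allows the estimator to know $h$. Theorem 2 does not use this knowledge, and $\varphi_t$ contains a logarithmic term absent from (1). The next theorem shows that such a term is necessary.

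**Theorem 3.** *Under Assumptions 1 and 2, let $t\ge1$, $k\ge2$ and $C_0\ge1$. If an estimator satisfies $\mathcal R_t(\widehat\theta;0,0,k)\le C_0/\sqrt J$, then*
$$
\mathcal R_t(\widehat\theta;\tfrac12,0,0)\ \ge\ c'\sqrt{\frac1{J_t}+\frac kN\Big(1\wedge\frac{\log(J/J_t)}{J_t}\Big)},
$$
*where $c'>0$ depends only on $C_0$.*

The conclusion concerns data with no contamination at all. An estimator pays on clean leaderboards for being able to pool in the presence of irregular LLMs.

Suppose that $J\lesssim N$ and $\log(J/J_t)\le J_t$. Theorems 2 and 3, with $\epsilon=0$, show that keeping the pooled rate at $h=0$ multiplies the best worst-case rate $J_t^{-1/2}$ by a factor of exact order
$$
\sqrt{1+(k/N)\log(J/J_t)}.
$$
For domains of equal size, adaptation in this regime is therefore free if and only if $k\log T\lesssim N$.

## 5 A Least Favorable Leaderboard

This section proves (6). We build one distribution of responses that has about $\sqrt k$ valid explanations. Any two explanations disagree about the order of just one pair of LLMs that both regard as regular.

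### 5.1 Pairs and Anchors

All our lower bounds start from items with $a_j=1$ and $d_j=0$. The regular LLMs consist of $m\ge1$ disjoint *pairs* and $N_0\ge2m$ *anchors*. The members of a pair have traits $\gamma$ and $-\gamma$, where $0<\gamma\le1$.

Give $\lfloor N_0/2\rfloor$ anchors the trait $\nu$, equally many the trait $-\nu$, and any remaining anchor the trait zero. Choose $\nu$ to make the mean square one. Then $\nu^2\le2N_0/(N_0-1)\le4$, so the bounds in (3) hold.

We use two facts. First, call a pair *misordered* by $x$ if its stronger member does not receive a strictly higher score. For any $\alpha\ge0$ and $\beta$, the two entries of $\alpha x_S+\beta\mathbf1-\theta$ on such a pair differ by at least $2\gamma$. Their squares therefore sum to at least $2\gamma^2$. If $W$ pairs are misordered, then
$$
\operatorname{err}^2(x,\theta)\ge2\gamma^2W/N.\tag{7}
$$

Second, exchanging the traits of a pair changes the law of its responses to $J'$ items by Kullback–Leibler divergence
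$$
2J'\gamma\tanh(\gamma/2)\le J'\gamma^2.\tag{8}
$$

### 5.2 The Construction

Assume $\epsilon>0$, since otherwise (6) is trivial. Set
$$
q=\lfloor\sqrt k\rfloor+1,\qquad\delta=\epsilon/8,\qquad\gamma=\delta/\sqrt{C_pb}.
$$
Label $q(q-1)\le2k\le N/2$ of the LLMs by ordered pairs $(l,l')$ of distinct elements of $[q]$. The other LLMs are anchors.

**The scenarios.** In scenario $l$, the regular set $S_l$ consists of the anchors and the LLMs $(l,l')$ and $(l',l)$ for $l'\ne l$. In every domain, $(l,l')$ has trait $\gamma$ and $(l',l)$ has trait $-\gamma$. There are $(q-1)(q-2)\le k$ irregular LLMs. The heterogeneity is zero, and the anchor traits are the same in all scenarios.

**One distribution for all scenarios.** Fix a block $s$ and an unordered pair $\{l,l'\}$. Let $P_l$ and $P_{l'}$ be the joint laws of the block responses of the two LLMs $(l,l')$ and $(l',l)$ in scenarios $l$ and $l'$. By (8) and Pinsker's inequality, their total variation distance is at most $\delta$. Hence there are probability laws $Q,Q_l,Q_{l'}$ with
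$$
P_l=(1-\delta)Q+\delta Q_l,\qquad P_{l'}=(1-\delta)Q+\delta Q_{l'}.\tag{9}
$$
Indeed, one can take $Q$ proportional to $\min(P_l,P_{l'})$.

Draw independent flags $Z_{ls}\sim\text{Bernoulli}(\delta)$ for $l\in[q]$ and $s\in[n]$. Given the flags, generate responses independently over pairs and blocks. For the pair $\{l,l'\}$ on block $s$, use
$$
\begin{cases}
Q,&Z_{ls}=Z_{l's},\\
Q_l,&Z_{ls}=0,\ Z_{l's}=1,\\
Q_{l'},&Z_{ls}=1,\ Z_{l's}=0.
\end{cases}
$$
The anchors respond independently according to (2). Denote the resulting law of $Y$ by $\mathbb Q$.

**Every scenario explains this distribution.** Fix $l$, condition on $(Z_{ls})_{s\in[n]}$, and let $K_l=\{s:Z_{ls}=0\}$. For $s\in K_l$, averaging over $Z_{l's}$ and using (9) shows that the pair $\{l,l'\}$ has law $P_l$. Different choices of $(l',s)$ involve different remaining flags, so these responses are independent.

Thus the rows in $S_l$ follow scenario $l$ exactly on the blocks in $K_l$. Redrawing their other blocks independently from scenario $l$ produces a clean matrix $Y^*$ with law (2).

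By Markov's inequality, $K_l$ violates (4) with probability at most $2\delta/\epsilon=1/4$. On that event, replace the regular rows of $Y$ by $Y^*$ and take $K=[n]$. This defines a member $\mathbb P_l$ of $\mathcal P_t(0,\epsilon,k)$ whose data law is within total variation distance $1/4$ of $\mathbb Q$.

**Counting errors.** Let $W_l\in[0,q-1]$ count the pairs that the estimator misorders according to scenario $l$. Scenarios $l$ and $l'$ order their shared pair oppositely, so $\sum_lW_l\ge\binom q2$ for every data set. Some $l$ therefore has $E_{\mathbb Q}W_l\ge(q-1)/2$, and then
$$
E_{\mathbb P_l}W_l\ge(q-1)/4\ge\sqrt k/8 .
$$
By (7),
$$
E_{\mathbb P_l}\operatorname{err}^2(\widehat\theta,\theta_t)\ge\frac{\gamma^2\sqrt k}{4N}=\frac{\epsilon^2\sqrt k}{256\,C_pNb}.
$$
This proves (6). ∎

## 6 Discussion

Robustness to flawed items cannot be assessed separately from the reliability of the submissions. Flawed items are detected through unusual patterns across LLMs, and irregular LLMs can make it ambiguous which patterns to trust. The errors in Section 5 are reversed rankings, so they do not depend on a choice of measurement scale.

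Several questions remain open. First, we do not know whether Theorem 2 can be attained in polynomial time. Second, its term $N^{-1/2}$ is the one already present in (1), and we do not claim that it is sharp outside the regimes of Corollary 1. We also make no optimality claim for the dependence of the general-trait bound on $h$. Third, the irregular LLMs in Section 5 are statistically dependent on the regular ones, as derived models may be. The rate could be smaller if such dependence is excluded. Finally, our results are worst-case statements for small $k/N$. They do not estimate the contamination of any existing leaderboard.

## Supplementary Materials

### A.1 Proof of Theorem 1

It remains to prove the terms that do not involve contamination. Use Section 5.1 with $S=[N]$, $K=[n]$ and $m=\lfloor N/4\rfloor\ge N/8$ pairs.

First, orient the pairs independently and uniformly, using the same orientations in all domains, and take $\gamma^2=1/(2J)$. By (8) and Pinsker's inequality, the two data laws for a given pair's orientation are within total variation distance $1/2$. Each pair is therefore misordered with probability at least $1/4$. By (7), the risk is $\gtrsim J^{-1/2}$.

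Next, for $t\ge1$ and $h>0$, randomize the orientations only in domain $t$. Let $\theta_0$ and all other domain traits share one fixed orientation, and take $\gamma=(h/2)\wedge(2J_t)^{-1/2}$. Then $\|\theta_t-\theta_0\|/\sqrt N\le2\gamma\le h\le1$. Hence the inner product is nonnegative and the heterogeneity is at most $h$. The same argument gives
$$
\mathcal R_t(\widehat\theta;h,0,0)\gtrsim h\wedge J_t^{-1/2},\tag{10}
$$
with an absolute constant. Together with (6), these bounds prove the theorem. ∎

In all our examples, at least $T-1$ domain traits equal $\theta_0$. The sine is a metric on lines, so for $T\ge3$ the triangle inequality shows that $\theta_0$ uniquely minimizes the sum of sines, up to sign.

### A.2 Auxiliary Lemmas

Fix the target $t$ throughout. We use $\psi(0)=0$, $\psi'(0)=1$, $|\psi|\le L$, $|\psi'|\le1$ and $|\psi''|\le1/L$.

**Lemma 1.** *If $C_1$ is sufficiently large, depending only on $C_p$, then for every $L\ge1$ the true configuration is feasible with probability at least $1-1/N$.*

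*Proof.* First consider the clean responses on all of $\mathcal B_u$, with block residuals $\xi_s^*$.

An $m_1\times m_2$ matrix with independent centered entries of sub-Gaussian norm at most $K_0$ has spectral norm at most an absolute constant times $K_0(\sqrt{m_1}+\sqrt{m_2}+x)$, with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Taking $x^2=4N$ gives (F1) with failure probability at most $1/(e^2N)$.

The entries of $\xi_s^*$ are independent, with sub-Gaussian norm $O(\sqrt{C_p})$. For fixed $A$, taking $x^2=4\kappa(|A|)$ gives (F2) with failure probability at most $e^{-3\kappa(|A|)}$.

For (F3), let
$$
X_A=\sup_v\Big|\sum_{s\in\mathcal B_u}\{\psi(v^\top\xi_s^*)-\bar\psi_s(v)\}\Big|,
$$
where $v$ ranges over unit vectors supported on $A$. With independent random signs $\varepsilon_s$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
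$$
EX_A\le4E\Big\|\sum_s\varepsilon_s(\xi^*_s)_A\Big\|\le2\sqrt{C_pn_u|A|}.
$$
Changing one block changes $X_A$ by at most $2L$. By the bounded differences inequality, $X_A\le EX_A+L\sqrt{6n_u\kappa(|A|)}$ except with probability $e^{-3\kappa(|A|)}$.

There are at most $e^{\kappa(m)}$ sets of size $m$, and $\sum_{m=1}^Ne^{-2\kappa(m)}\le1/(e^2N)$. A union bound over the sets, the three conditions and both values of $u$ gives failure probability at most $6/(e^2N)<1/N$.

Finally, restriction to $K$ cannot increase the left sides of (F1) and (F2). It changes the sum in (F3) by at most $2L\epsilon n_u$. ∎

The remaining lemmas are deterministic. For a feasible configuration, let $\eta=\varphi_t(h_\omega)$. Call it *pooled* if $\eta=\varphi_0(h_\omega)$, and *local* otherwise. When $t=0$, every configuration is pooled. Define $\tau>0$ and $r\in\mathbb R^S$ by
$$
\begin{aligned}
\tau^2&=1/J,& r_i^2&=\eta^2+J^{-1}\textstyle\sum_{j=1}^J(\theta_{i,t(j)}-\theta_{it})^2&&\text{if pooled},\\
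\tau^2&=1/J_t,& r_i^2&=\eta^2&&\text{if local}.
\end{aligned}
$$
Since $\theta_0^\top\theta_{t'}\ge0$, we have $\|\theta_{t'}-\theta_0\|^2\le2Nh_\omega^2$ for every $t'$. In both cases, therefore,
$$
\|r\|^2\le9N\eta^2,\qquad \tau^2\{N+k\log(J\tau^2)\}\le N\eta^2.\tag{11}
$$

For two feasible configurations, primes denote the quantities of the second. Set $u=0$ if both are pooled, and $u=t$ otherwise. Let $I=K\cap K'\cap\mathcal B_u$, and let $\mathcal J$ be the set of items in these blocks. Then
$$
(N\wedge J_u)^{-1/2}\le\eta+\eta',\qquad J_u^{-1}\le\tau^2+\tau'^2,\qquad \|a_{\mathcal J}\|^2\wedge\|a'_{\mathcal J}\|^2\ge cJ_u/2.\tag{12}
$$
The last inequality holds for small $c_0$, because $\mathcal J$ omits at most $2C_p\epsilon J_u$ of the $J_u$ items.

The next lemma puts all feasible configurations on a common scale.

**Lemma 2.** *One can assign to each feasible configuration numbers $\alpha,\beta$, with $1/4\le\alpha\lesssim1$ and $|\beta|\lesssim1$, such that the following holds. Put $g=\alpha\theta_t+\beta\mathbf1$, $\tilde a=a/\alpha$ and $\tilde d=d-\beta\tilde a$. For any two feasible configurations and $i\in S\cap S'$, define $z_{ij}$ by*
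$$
p_{ij}-p'_{ij}=\sigma(\tilde a_jg_i+\tilde d_j)-\sigma(\tilde a_jg_i'+\tilde d_j)+z_{ij}.
$$
*Then $\sum_{j\in\mathcal J}z_{ij}^2\lesssim J_u(r_i^2+r_i'^2)$. The constants do not depend on $L$.*

*Proof.* *Step 1: the log-odds agree.* Let $M_{ij}=a_j\theta_{it}+d_j$, using the target trait for every item. If $u=t\ge1$, then $p_{ij}=\sigma(M_{ij})$ on $\mathcal J$. If $u=0$, both configurations are pooled. In either case,
$$
\sum_{j\in\mathcal J}\{p_{ij}-\sigma(M_{ij})\}^2\lesssim J_ur_i^2,\tag{13}
$$
and likewise for the second configuration.

Restrict all matrices to $(S\cap S')\times\mathcal J$, and write $P=(p_{ij})$. The matrix $\Delta=M-M'$ has rank at most three. Since $\sigma'$ is bounded below on bounded intervals, (11) and (13) give
$$
\|\Delta\|_F^2\lesssim\langle\sigma(M)-\sigma(M'),\Delta\rangle
\lesssim\big\{\|P-P'\|_2+\sqrt{NJ_u}(\eta+\eta')\big\}\|\Delta\|_F .
$$
By (F1), $\|P-P'\|_2\le2C_1(\sqrt N+\sqrt{J_u})$. Using (12), we obtain
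$$
\|M-M'\|_F\lesssim\sqrt{NJ_u}(\eta+\eta').\tag{14}
$$

*Step 2: choose the scales.* If $R\subseteq S$ and $|R|\ge N-3k$, then for small $c_0$,
$$
\min_\beta\|(\theta_t)_R-\beta\mathbf1\|^2\ge N-k-3kC^2-\frac{9k^2C^2}{N-3k}\ge\frac N4.\tag{15}
$$
Fix a feasible reference configuration, marked by $\circ$, with $\eta^\circ\le2\inf_\omega\eta$. Compare any feasible configuration with it, and set
$$
\alpha=\frac{a_{\mathcal J}^\top a^\circ_{\mathcal J}}{\|a^\circ_{\mathcal J}\|^2},\qquad
\beta=\frac{(d-d^\circ)_{\mathcal J}^\top a^\circ_{\mathcal J}}{\|a^\circ_{\mathcal J}\|^2}.
$$
By (12), $0\le\alpha\lesssim1$ and $|\beta|\lesssim1$. Multiplying $M-M^\circ$ by $a^\circ_{\mathcal J}/\|a^\circ_{\mathcal J}\|^2$ and applying (14) gives
$$
\|(\alpha\theta_t+\beta\mathbf1-\theta_t^\circ)_{S\cap S^\circ}\|\lesssim\sqrt N\eta.\tag{16}
$$
By (15) for the reference, the left side is at least $(1/2-\alpha)\sqrt N$. Thus $\alpha<1/4$ is possible only if $\eta\gtrsim1$. In that case, replace $(\alpha,\beta)$ by $(1,0)$, for which (16) is immediate.

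*Step 3: the rescaled item parameters agree.* For two feasible configurations, let $R=S\cap S'\cap S^\circ$. By (16), $\|(g-g')_R\|\lesssim\sqrt N(\eta+\eta')$. Also,
$$
M-M'=(g-g')\tilde a^\top+g'(\tilde a-\tilde a')^\top+\mathbf1(\tilde d-\tilde d')^\top .
$$
By (14), the sum of the last two terms has Frobenius norm $\lesssim\sqrt{NJ_u}(\eta+\eta')$ on $R\times\mathcal J$.

The Gram matrix of $g'_R$ and $\mathbf1_R$ has trace $\lesssim N$. By (15), its determinant is $\gtrsim N^2$, so its smallest eigenvalue is $\gtrsim N$. Hence
$$
\sum_{j\in\mathcal J}\{(\tilde a_j-\tilde a_j')^2+(\tilde d_j-\tilde d_j')^2\}\lesssim J_u(\eta+\eta')^2.\tag{17}
$$
Finally, for every $i\in S\cap S'$,
$$
z_{ij}=\{p_{ij}-\sigma(M_{ij})\}-\{p'_{ij}-\sigma(M'_{ij})\}+\{\sigma(\tilde a_jg_i'+\tilde d_j)-\sigma(\tilde a_j'g_i'+\tilde d_j')\}.
$$
The claim follows from (13), (17), the boundedness of $g'$, and $r_i^2\ge\eta^2$, $r_i'^2\ge\eta'^2$. ∎

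Next we compare two configurations on an arbitrary subset of their shared LLMs. The contamination term in this comparison does not depend on $k$.

**Lemma 3.** *If $L$ is a sufficiently large constant, then any two feasible configurations and any nonempty $A\subseteq S\cap S'$ satisfy*
$$
\|(g-g')_A\|^2\lesssim\|r_A\|^2+\|r'_A\|^2+(\tau^2+\tau'^2)\kappa(|A|)+\epsilon^2/b .
$$

*Proof.* Let $D=\|(g-g')_A\|$, $\Gamma=\|r_A\|+\|r_A'\|$ and $\kappa=\kappa(|A|)$. Assume $D>0$, and let $v=(g-g')_A/D$, extended by zero. For $s\in I$, put
$$
x_s=v^\top\xi_s,\qquad x_s'=v^\top\xi_s',\qquad
w_s=b^{-1/2}\sum_{j\in B_s}\sum_{i\in A}|v_i|\,|p_{ij}-p'_{ij}|.
$$
The responses cancel in $x_s'-x_s$, leaving $b^{-1/2}\sum_{j\in B_s}\sum_iv_i(p_{ij}-p_{ij}')$. In particular, $|x_s'-x_s|\le w_s$.

By the mean value theorem,
$$
\sum_{i\in A}v_i\{\sigma(\tilde a_jg_i+\tilde d_j)-\sigma(\tilde a_jg_i'+\tilde d_j)\}\gtrsim\tilde a_jD .
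$$
Moreover, $\sum_{j\in\mathcal J}\tilde a_j\gtrsim J_u$ by (12), and $J_u\asymp n_ub$. Lemma 2 and the Cauchy–Schwarz inequality therefore give
$$
\frac1{n_u}\sum_{s\in I}(x_s'-x_s)\ge\sqrt b\,(c_2D-C_2\Gamma),\qquad
\frac1{n_u}\sum_{s\in I}w_s^2\le C_2b(D+\Gamma)^2,\tag{18}
$$
where $c_2,C_2>0$ do not depend on $L$.

If $\kappa>n_u$, (F2) bounds the first average by $2C_1\sqrt{2\kappa/n_u}$. Thus $D\lesssim\Gamma+\sqrt{\kappa/J_u}$, and (12) finishes this case.

Now let $\kappa\le n_u$. Since $|\psi'(x)-1|\le|x|/L$,
$$
|\psi(x_s')-\psi(x_s)-(x_s'-x_s)|\le w_s(|x_s|+|x_s'|)/L.\tag{19}
$$
Write $\mu_s$ and $\mu_s'$ for the values of $\bar\psi_s(v)$ under the two configurations. We claim that
$$
|\mu_s-\mu_s'|\le w_s/L.\tag{20}
$$
To see this, consider one success probability $p=p_{ij}$, with coefficient $w=v_i/\sqrt b$. Let $Z$ be the sum of the other centered terms. Given $Z$, the expectation defining $\bar\psi_s(v)$ is $p\psi(Z+w(1-p))+(1-p)\psi(Z-wp)$. Its derivative in $p$ is
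$$
\psi(Z+w(1-p))-\psi(Z-wp)-w\{p\psi'(Z+w(1-p))+(1-p)\psi'(Z-wp)\}.
$$
By the mean value theorem, this has absolute value at most $w^2/L\le|w|/L$. Changing the probabilities one at a time proves (20).

Restricting either sum in (F3) to $I$ removes at most $\epsilon n_u$ terms, each bounded by $2L$. Combining (F3), (19) and (20) gives
$$
\frac1{n_u}\sum_{s\in I}(x_s'-x_s)\le\frac1{Ln_u}\sum_{s\in I}w_s(1+|x_s|+|x_s'|)+4C_1L\big(\sqrt{\kappa/n_u}+\epsilon\big).
$$
By (F2), (18) and Cauchy–Schwarz, the first term on the right is at most $C_3\sqrt b(D+\Gamma)/L$, where $C_3$ does not depend on $L$. Choose $L\ge2C_3/c_2$. Comparison with (18) yields
$$
D\lesssim\Gamma+\sqrt{\kappa/J_u}+\epsilon/\sqrt b,
$$
and (12) completes the proof. ∎

The last lemma turns pairwise agreement into a single vector of scores. It does not use the IRT model. Without the terms in $r$ and $\tau$, it is a Jung-type inequality of the kind proved by Gao et al. (2008).

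**Lemma 4.** *Let $1\le k\le N$. Consider a family of tuples $(S,g,r,\tau)$ with $S\subseteq[N]$, $|S|\ge N-k$, $g\in[-B,B]^S$, $r\in\mathbb R^S$ and $\tau\ge\tau_0>0$. Suppose that any two members and any nonempty $A\subseteq S\cap S'$ satisfy*
$$
\|(g-g')_A\|^2\le\|r_A\|^2+\|r'_A\|^2+(\tau^2+\tau'^2)\kappa(|A|)+2\rho^2 .
$$
*Then there is one $x\in[-B,B]^N$ such that every member satisfies*
$$
\|x_S-g\|^2\le14\Big[\|r\|^2+\tau^2\{N+k\log(\tau^2/\tau_0^2)\}+\rho^2\sqrt k\Big].\tag{21}
$$

*Proof.* Each inequality (21) defines a closed subset of a compact cube, so it suffices to treat a finite family. The left side is convex in $x$. By the minimax theorem, it then suffices to find, for each probability distribution on the family, an $x$ satisfying (21) in expectation.

Fix such a distribution, and let $\pi_i=P(i\in S)$. If $\pi_i>0$, let $x_i$ and $V_i$ be the mean and variance of $g_i$ given $i\in S$. Otherwise set $x_i=V_i=0$. Then
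$$
E\|x_S-g\|^2=\sum_i\pi_iV_i .
$$
Since $\sum_i(1-\pi_i)\le k$, at most $2k$ indices have $\pi_i\le1/2$.

For $p\in\{1,1/2,1/4,\dots\}$, let $U_p=\{i:p/2<\pi_i\le p\}$. Draw two members independently, and put $A=U_p\cap S\cap S'$. By the hypothesis and symmetry,
$$
\sum_{i\in U_p}\pi_i^2V_i=\tfrac12E\|(g-g')_A\|^2\le E\|r_A\|^2+E\{\tau^2\kappa(|A|)\}+\rho^2P(A\ne\emptyset).
$$
We bound the three terms using the following facts.

- Given the first member, each index of $S\cap U_p$ lies in $A$ with probability at most $p$.
- The inequality $\log(ey)\le y$ gives $\kappa(m)\le2m\log(1/p)+p^2N$.
- A union bound gives $P(A\ne\emptyset)\le1\wedge p^2|U_p|$.

Since $\pi_i\le2\pi_i^2/p$ on $U_p$, it follows that
$$
\sum_{i\in U_p}\pi_iV_i\le2E\|r_{S\cap U_p}\|^2+E\big[\tau^2\{4|S\cap U_p|\log(1/p)+2pN\}\big]+2\rho^2\big(p^{-1}\wedge p|U_p|\big).
$$
Sum over $p$. For $p\le1/2$ we have $|U_p|\le2k$. Splitting the geometric series at $p=(2k)^{-1/2}$ gives
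$$
\sum_p\big(p^{-1}\wedge p|U_p|\big)\le1+4\sqrt{2k}\le7\sqrt k .
$$
Consequently,
$$
\sum_i\pi_iV_i\le2E\|r\|^2+4NE\tau^2+14\rho^2\sqrt k+4E\sum_{i\in S:\ \pi_i\le1/2}\tau^2\log(1/\pi_i).
$$
Finally, $\log y\le y$ implies
$$
\tau^2\log(1/\pi_i)\le\tau^2\log(\tau^2/\tau_0^2)+\tau_0^2/\pi_i .
$$
The last expectation is therefore at most $2kE\{\tau^2\log(\tau^2/\tau_0^2)\}+2k\tau_0^2$. Since $k\tau_0^2\le NE\tau^2$, (21) holds in expectation. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Suppose that a feasible configuration exists. By Lemma 3, the vectors $g$, divided by a fixed constant, satisfy the hypothesis of Lemma 4 with $\tau_0^2=1/J$ and $\rho=\epsilon/\sqrt b$. By (11), there is an $x$ such that every feasible configuration satisfies
$$
\|x_S-\alpha\theta_t-\beta\mathbf1\|^2\lesssim N\eta^2+\epsilon^2\sqrt k/b=N(\eta^2+\zeta^2).
$$
Since $\alpha\ge1/4$ and $|S|\ge3N/4$, this gives $\operatorname{err}(x,\theta_t)\lesssim\eta+\zeta$. The infimum of (5) is therefore bounded by a constant.

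By Lemma 1, the true configuration is feasible with probability at least $1-1/N$. The probability bound follows because $\varphi_t$ is nondecreasing. The risk bound follows from $\operatorname{err}\le1$ and $\varphi_t^2\ge1/N$. ∎

*Proof of Corollary 1.* For $t\ge1$, Theorem 2 gives risk $\lesssim\varphi_0(h)+\zeta$. Applying it to domain $t$ alone, with $T=1$ and $h=0$, gives an estimator with risk $\lesssim(N\wedge J_t)^{-1/2}+\zeta$. Choosing between the two according to $h$ attains the rate (1) plus $\zeta$.

The rate (1) exceeds $[J^{-1/2}+h]\wedge J_t^{-1/2}$ by at most $N^{-1/2}$. Under either hypothesis of the corollary, $N^{-1/2}\lesssim J^{-1/2}+\zeta$. Theorem 1 supplies the matching lower bound. The statement for $t=0$ follows from Theorems 1 and 2 in the same way. ∎

### A.4 Proof of Theorem 3

Let $\Lambda=J/J_t$. By (10), the risk in question is at least an absolute constant times $J_t^{-1/2}$. We may therefore assume that $(k/N)\log\Lambda\ge1$, and that $\Lambda$ exceeds a sufficiently large constant depending on $C_0$.

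Use Section 5.1 on all $N$ LLMs, with
$$
m=\lfloor k/2\rfloor\ge k/3,\qquad\gamma^2=\frac14\wedge\frac{\log\Lambda}{8J_t}.
$$
In $\theta_0$ and in every domain other than $t$, the first member of each pair is stronger. In domain $t$, reverse each pair independently with probability $1/2$.

Each realization has two valid interpretations.

1. *All LLMs are regular.* Since $\|\theta_t-\theta_0\|^2\le8m\gamma^2\le N/4$, this is a member of $\mathcal P_t(1/2,0,0)$.
2. *The reversed pairs are irregular.* The remaining LLMs have the same traits in every domain, with mean zero and mean square $\lambda^2\in[1,4/3]$. Dividing their traits by $\lambda$ and setting $a_j=\lambda$ leaves the data law unchanged and gives a member of $\mathcal P_t(0,0,k)$.

Choose a pair uniformly at random. Let $F$ be the event that the estimator does not score its first member strictly higher. Define
$$
\pi_0=P(F\mid\text{the pair is not reversed}),\qquad\pi_1=P(F\mid\text{the pair is reversed}).
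$$
The expected number of unreversed pairs that are misordered is $m\pi_0/2$. The second interpretation, the assumed risk bound and (7) give
$$
\frac{C_0^2}J\ge\frac34\cdot\frac{\gamma^2m\pi_0}{N}\ge\frac{\gamma^2k\pi_0}{4N}.
$$
We have $N/k\le\log\Lambda$ and $J_t\gamma^2\ge1/4$. Hence, for large $\Lambda$,
$$
\pi_0\le16C_0^2\Lambda^{-1}\log\Lambda\le\Lambda^{-1/2}.
$$

Given the chosen pair, reversing it changes only the law of its responses in domain $t$. By (8) and the data processing inequality,
$$
\pi_1\log(1/\pi_0)-\log2\le \mathrm{KL}\big(\text{Bernoulli}(\pi_1)\,\|\,\text{Bernoulli}(\pi_0)\big)\le J_t\gamma^2\le\tfrac18\log\Lambda .
$$
It follows that $\pi_1\le1/4+2\log2/\log\Lambda\le1/2$.

The expected number of reversed pairs that are misordered is thus at least $m(1-\pi_1)/2\ge m/4$. Under the first interpretation, (7) gives
$$
\mathcal R_t^2(\widehat\theta;\tfrac12,0,0)\ge\frac{\gamma^2m}{2N}\ge\frac{k}{48N}\Big(1\wedge\frac{\log\Lambda}{J_t}\Big).
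$$
Combining this with (10) proves the theorem. ∎
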